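# Detectable but Not Learnable: Limits of Generic Machine Learning Inference on Heterogeneous Treatment Effects in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic machine learning inference searches for heterogeneity by training a proxy for the conditional average treatment effect (CATE) and validating it on held-out data. We show that the power lost by this strategy is unbounded, even when the learner is chosen optimally. We construct a test that uses 100 observations and has level 5% under every law with outcomes in $[-1,1]$ and a constant CATE. It has power 95% against a class of laws with nearly maximal heterogeneity. Yet for every learner and every training sample size, the class contains a law under which the *best linear predictor* and the *sorted group average effects* explain an arbitrarily small part of that heterogeneity. The test checks a Bell inequality. We then find the worst-case cost for noisy outcomes with $K$ values. If heterogeneity can be detected from $N$ observations, then $O(N^2\log K)$ training observations yield a proxy that can be validated on $O(N)$ more. This order cannot be improved when $K\ge N^3$. An outcome with three values can already require order $N^{3/2}$ training observations.

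## 1. Introduction

Researchers who run a randomized experiment often want to know whether the effect of the treatment varies with baseline covariates. When the covariates are numerous, it may be impossible to estimate the CATE consistently. Chernozhukov, Demirer, Duflo and Fernández-Val (2025), henceforth CDDF, proposed a way around this difficulty. An arbitrary machine learning (ML) method produces a proxy for the CATE in an auxiliary sample. The main sample is then used to estimate the best linear predictor (BLP) of the CATE given the proxy, and the average effects in groups sorted by the proxy (GATES). The resulting inference does not require the proxy to be accurate.

The power of the approach is less well understood. In their conclusion, CDDF report a parametric example in which the loss is comparable to discarding half of the sample. They leave open whether there is any real loss relative to an equally agnostic competitor. Wager (2024) also asks what the optimal performance in this problem is.

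There is a natural reason to expect a small loss. A significant BLP slope needs very little learning, since a correlation of order $N^{-1/2}$ between the proxy and the CATE is visible in $N$ observations. One might think that data which prove that the CATE varies must also say that much about where it is large.

This paper shows that they need not. We compare the best learner with the best test that is valid under the whole nonparametric null of a constant CATE. Both know the class of alternatives, and neither is limited in computation. Suppose that the test needs $N$ observations. The table gives the worst-case order of the auxiliary sample needed to reach a correlation of order $N^{-1/2}$.

| Number of outcome values | Lower bound | Upper bound |
|---|---|---|
| $3$ | $N^{3/2}$ | $N^2$ |
| $2^{k-1}+1$, with $k\ge2$ fixed | $N^{2-1/k}$ | $N^2$ |
| $K\ge N^3$ | $N^2\log K$ | $N^2\log K$ |
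| unrestricted | infinite, already at $N=100$ | none |

The lower bounds concern the BLP and GATES estimands themselves. They therefore apply equally under repeated splitting, cross-fitting and sequential validation. They do not affect the validity results of CDDF. They limit what can be gained by improving the learner or the aggregation rule.

Section 2 sets up the comparison and discusses earlier work. Section 3 presents the example with an infinite gap. Section 4 gives lower bounds for outcomes with finitely many values, and Section 5 gives the upper bound. Section 6 concludes. All proofs are in the Appendix.

## 2. An Agnostic Benchmark

### 2.1. Model and Key Causal Functions

The data are i.i.d. copies of $W=(Y,D,Z)$ with law $P$. The outcome $Y$ lies in $[-1,1]$ and the covariate $Z$ lies in a countable set $\mathcal Z$. The treatment $D\in\{0,1\}$ is a fair coin, independent of $Z$ and of the potential outcomes. Write $\varepsilon:=2D-1$. The CATE and the regression error are
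$$
s_0(Z):=\mathrm E[Y\mid D=1,Z]-\mathrm E[Y\mid D=0,Z]=\mathrm E[2\varepsilon Y\mid Z],\qquad U:=Y-\mathrm E[Y\mid D,Z].
$$
We call $P$ *homogeneous* if $s_0(Z)$ is almost surely constant. This null leaves free the average effect, the baseline, the error distribution and the law of $Z$.

### 2.2. Tests, Learners and Goodness of Fit

**Definition 2.1 (Detectable Class).** A class $\mathcal P$ of laws is *$N$-detectable* if some test, possibly randomized, uses $N$ observations and rejects with probability at most $.05$ under every homogeneous law and at least $.95$ under every $P\in\mathcal P$.

**Definition 2.2 (Learner and Fit).** A *learner* maps $L$ observations and an independent random seed to a proxy $S:\mathcal Z\to\mathbb R$ and a partition $G_1,\dots,G_J$ of $\mathcal Z$. Holding these fixed, let
$$
\Lambda:=\frac{\operatorname{Cov}(s_0(Z),S(Z))^2}{\operatorname{Var}S(Z)},\qquad 
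\bar\Lambda:=\sum_{j=1}^J P(G_j)\,\mathrm E[s_0(Z)\mid G_j]^2,
$$
with $\Lambda:=0$ if $S(Z)$ is constant.

These are the goodness-of-fit measures that CDDF propose for the BLP and the GATES. In terms of the BLP slope $\beta_2$, we have $\Lambda=\beta_2^2\operatorname{Var}S(Z)$.

With a main sample of size $n$ and nondegenerate noise, the $t$-statistic for $\beta_2$ has noncentrality of order $\sqrt{n\Lambda}$. To compete with a test that uses $N$ observations, the learner should therefore deliver $\Lambda$ of order $1/N$. We ask how large $L$ must be for this.

### 2.3. Relationship to the Literature

Tests of a constant CATE include those of Crump et al. (2008), Lapenta, Strittmatter and Vergara Merino (2026), and Yu (2026). Wager (2024), Imai and Li (2025), Fava (2025), and He and Yan (2026) study how to combine or calibrate the split-sample statistics of CDDF. Our question is whether a useful proxy can be learned at all.

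For particular classes of alternatives, tests that learn in one subsample and validate in another attain minimax rates, exactly or nearly (Gerber, Han and Polyanskiy, 2023; Kim and Ramdas, 2024; Lundborg et al., 2024). For arbitrary classes, the closest results are those of Vadhan (2017) and Kothari and Livni (2018). They turn any test of the null that binary labels are independent fair coins into a weak learner, at polynomial cost. Theorem 3.1 shows that no such reduction exists, at any cost, for the null of a constant CATE.

Kong and Valiant (2018) show that, with $d$ isotropic covariates, explained variance can be estimated from order $\sqrt d$ observations, while accurate prediction needs order $d$. That is not a gap in our sense, because a linear proxy trained on $\sqrt d$ observations already has fit of order $1/\sqrt d$. We separate detection from this much weaker kind of learning, and our tests assume nothing about the covariate law. We know of no earlier separation of this type.

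Several ingredients are borrowed. Lemma 3.1 is the inequality of Clauser et al. (1969), following Bell (1964). Our alternatives imitate the no-signalling box of Popescu and Rohrlich (1994), using matrix shares similar to those of Blom (1985). The idea that two isolated parties can be bound to a hidden bit appears in Ben-Or et al. (1988). Collision arguments are standard in distribution testing (Batu et al., 2000). The entropy step in Theorem 5.1 is a version of the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 3. Main Impossibility Result

### 3.1. Heterogeneity That No Proxy Captures

Let $\mathcal Z_\infty$ be the set of binary sequences with finitely many ones. It contains each space $\mathbb F_2^d$ by padding with zeros. For a finite family $\{P_\omega\}$, let $\overline{\mathrm E}$ denote expectation over a uniformly drawn $\omega$, the auxiliary sample from $P_\omega$, and the seed.

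**Theorem 3.1 (Detection without Learning).** *There are finite families $\mathcal P_1,\mathcal P_2,\dots$ of laws with covariates in $\mathcal Z_\infty$ such that:*

*(i) the class $\bigcup_d\mathcal P_d$ is $100$-detectable;*

*(ii) under each of these laws, $s_0(Z)$ takes the values $1.9998$ and $-1.9998$ with probability $1/2$ each;*

*(iii) for all $d$ and $L$, every learner with $L$ observations satisfies, over $\mathcal P_d$,*
$$
\overline{\mathrm E}\,\Lambda\le 2^{L+3-d},\qquad \overline{\mathrm E}\,\bar\Lambda\le J\,2^{L+3-d}.
$$

Since $|s_0|\le2$ always, the heterogeneity is almost the largest possible. One test serves for every $d$. Letting $d\to\infty$ shows that no auxiliary sample size guarantees any positive fit over the class.

**Comment 3.1 (Power of BLP Tests).** Let $\hat\beta_2$ and $\hat\sigma$ be the slope estimate and its standard error in one split. For all $c,\delta,\eta>0$, Markov's inequality gives
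$$
\mathrm P\big(|\hat\beta_2|>(c+\delta)\hat\sigma\big)\le \mathrm P\big(|\hat\beta_2-\beta_2|>c\hat\sigma\big)+\mathrm P\big(\hat\sigma^2\operatorname{Var}S(Z)<\eta\big)+\frac{\mathrm E\Lambda}{\delta^2\eta}.
$$
The last term, averaged over $\mathcal P_d$, vanishes as $d\to\infty$. Unless its standard error collapses, the test thus rejects essentially no more often than its interval misses its own estimand. The probability that at least half of several splits reject is at most twice the average of these bounds.

### 3.2. The Construction

The outcome carries two pieces of information. Its sign determines the CATE, and its magnitude records a label.

Fix a countable set of labels and an injective map $r$ from the labels into $[.9999,1]$. Given a sign function $f(z)\in\{-1,1\}$, a label function $\ell(z)$ and a constant $0<\mu\le.9999$, let
$$
Y=\varepsilon f(Z)\,r(\ell(Z))\,\xi,\qquad \xi\mid D,Z\sim\text{Bernoulli}\big(\mu/r(\ell(Z))\big).\tag{3.1}
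$$
Then $s_0=2\mu f$, whatever the labels are.

Our tests extract two quantities from an arbitrary observation. Its *label* is $r^{-1}(|Y|)$ if this is defined, and a fixed default otherwise. Its *rounded sign*, drawn independently across observations, is
$$
V:=\begin{cases}\operatorname{sign}(\varepsilon Y)&\text{with probability }|Y|,\\ 0&\text{otherwise.}\end{cases}
$$
Under (3.1), $V\neq0$ with probability $\mu$, and on that event $V=f(Z)$ and the label is $\ell(Z)$. Under a homogeneous law, $\mathrm E[V\mid Z]=s_0(Z)/2$ equals a constant $\theta$. Hence
$$
\pi(Z):=\min\{\mathrm P(V=1\mid Z),\,\mathrm P(V=-1\mid Z)\}=\tfrac12\big(\mathrm E[|V|\mid Z]-|\theta|\big).\tag{3.2}
$$
To refute homogeneity, it is therefore enough to show that the sign is balanced in the population but determined by $Z$. The labels will prove that it is determined by $Z$ without revealing how.

**Definition 3.1 (Bell Family).** Fix integers $M,d\ge1$. The covariate $Z=(a,w)$ is uniform on $\{1,\dots,M\}\times\mathbb F_2^d$, and we call $a$ its *cell*. The index $\omega$ lists, for each cell $a$, a vector $t_a\in\mathbb F_2^d$ with first coordinate $1$ and a matrix $R_a\in\mathbb F_2^{d\times d}$. The law $P_\omega$ is given by (3.1) with
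$$
f(a,w)=(-1)^{t_a\cdot w},\qquad \ell(a,w)=(x,\tilde x):=\big(R_aw,\ R_a^{\top}w+(t_a\cdot w)\,t_a\big).
$$

Theorem 3.1 uses $M=1$ and $\mu=.9999$, with one map $r$ on the label set $\mathcal Z_\infty^2$ for all $d$.

When $V\ne0$, write $V=(-1)^v$ with $v\in\mathbb F_2$. An ordered pair of observations *conflicts* if both are in the same cell, both have $V\neq0$, and
$$
x_1\cdot w_2+\tilde x_2\cdot w_1\neq v_1v_2\quad\text{in }\mathbb F_2 .\tag{3.3}
$$
Conflicts never occur in the Bell family, because the left side is
$$
w_2^\top R_aw_1+w_1^\top R_a^\top w_2+v_1v_2=v_1v_2 .
$$
They cannot be avoided when the sign is random given $Z$.

**Lemma 3.1 (Bell Inequality).** *Take two independent draws from any joint law of the covariate, the label and $V\in\{-1,0,1\}$. Conditional on covariates $Z_1,Z_2$ in the same cell, they conflict with probability at least $\pi(Z_1)\pi(Z_2)$.*

The test in Theorem 3.1 rejects when the signs are roughly balanced and 50 disjoint pairs show no conflict. Learning fails because the matrix $R_a$ hides everything about $t_a$ except its inner products with the observed covariates.

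## 4. Outcomes with Finitely Many Values

The preceding example needs a finely recorded outcome. We now restrict the outcome to $K$ values. We also impose the noise condition
$$
\mathrm E[U^2\mid Z]\ge\sigma^2>0\quad\text{a.s.}\tag{4.1}
$$
Without such a condition, rare outcomes can make effects of order $1/N$ detectable. The benchmark $\Lambda\asymp1/N$ is then out of reach even for $S=s_0$.

**Theorem 4.1 (Lower Bounds).** *Let $k\ge1$ and $N\ge10^5k^2$ be integers, and put $M:=\lfloor N^2/(10^5k^2)\rfloor$. In each case below there is an $N$-detectable finite family, on a finite covariate space, that satisfies (4.1) with $\sigma^2=1/16$. The stated bound holds for every $L$ and every learner with $L$ observations.*

*(i) Let $k=1$ and $K\ge9$. The outcomes lie in a set of at most $K$ values, $\operatorname{Var}s_0(Z)=1$, and*
$$
\overline{\mathrm E}\,\Lambda\le 6K^{-1/2}e^{L/M}.
$$

*(ii) Let $k\ge2$. The outcomes lie in a set of $2^{k-1}+1$ values, $\operatorname{Var}s_0(Z)=1/4$, and*
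$$
\overline{\mathrm E}\,\Lambda\le\frac14\Big(\frac{L+1}{M}\Big)^k .
$$

*In both cases $\overline{\mathrm E}\,\bar\Lambda$ is at most $J$ times the bound.*

Part (i) uses the Bell family with $M$ cells. The test needs only a few pairs that share a cell, and these appear once $N$ is of order $\sqrt M$. The learner needs order $\log K$ observations per cell.

Part (ii) uses a simpler family.

**Definition 4.1 (Product Family).** The covariate $Z=(z_0,a_1,\dots,a_k)$ is uniform on $\{-1,1\}\times\{1,\dots,M\}^k$. The index $\omega$ lists signs $t_j(a)$ for $j\le k$ and $a\le M$. Let
$$
f(Z)=z_0\prod_{j=1}^kt_j(a_j),\qquad \ell(Z)=\big(t_3(a_3),\dots,t_k(a_k)\big).
$$
If $\varepsilon=t_1(a_1)$, the outcome is given by (3.1) with $\mu=1/2$. Otherwise $Y=0$.

**Comment 4.1 (Three Values).** For $k=2$ there is a single label, and we can take $r=1$. The model becomes
$$
Y=z_0\,t_2(a_2)\,\xi\,1\{2D-1=t_1(a_1)\}\in\{-1,0,1\},
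$$
where $\xi$ is a fair coin. One categorical covariate determines the arm in which a unit responds. The other, together with $z_0$, determines the direction of the response. A test can verify these two facts separately, using different pairs of units. A proxy must know both for the same unit. Nothing here is hidden in the digits of the outcome.

## 5. Further Consideration: Turning a Test into a Proxy

Could the gap be larger still? The next result shows that the Bell family is the worst case up to constants when $K$ is large. It applies to every class of alternatives, and its constants do not depend on the number of covariate values.

**Theorem 5.1 (Upper Bound).** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal Z$ be finite, and let $\mathcal Y\subset[-1,1]$ have $K\ge2$ points. Let $\mathcal P$ be an $N$-detectable class of laws with outcomes in $\mathcal Y$ that satisfy (4.1). Then some learner uses at most*
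$$
C\sigma^{-8}N^2\log K
$$
*observations and, under every $P\in\mathcal P$, achieves with probability at least $3/4$*
$$
\beta_2\ge\tfrac12\qquad\text{and}\qquad \Lambda\ge c\,\sigma^4/N .
$$

The proof shows that, under any prior, some training size of order at most $N^2\log K$ leaves the next $O(N)$ outcomes nearly independent draws from the predictive law. If that law had a nearly constant CATE, a valid test could not reject.

To combine the bounds, fix $\sigma^2=1/16$ and any $\lambda\in(0,c\sigma^4]$. Let $L^*(N,K)$ be the smallest $L$ such that every class covered by Theorem 5.1 admits a learner with $L$ observations and $\mathrm P(\Lambda\ge\lambda/N)\ge3/4$ throughout the class.

**Corollary 5.1 (Worst-Case Cost of a Proxy).** *For all sufficiently large $N$,*
$$
L^*(N,K)\asymp N^2\log K\quad\text{uniformly over }K\ge N^3 .
$$
*For fixed $k\ge2$ and fixed $K\ge2^{k-1}+1$, we have $N^{2-1/k}\lesssim L^*(N,K)\lesssim N^2$.*

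**Comment 5.1 (Larger Main Samples).** A larger main sample $n$ can validate a weaker proxy, but it does not close the gap. Suppose we require only that $n\overline{\mathrm E}\Lambda$ stay bounded away from zero. Theorem 4.1(ii) then forces $L+n\gtrsim N^{2k/(k+1)}$, which is $N^{4/3}$ for three values. For $K\ge N^5$, Theorem 4.1(i) still forces $L+n\gtrsim N^2\log K$.

## 6. Conclusion and Extensions

Showing that effects are heterogeneous can be arbitrarily easier than finding any covariate score that tracks them. An insignificant BLP or GATES analysis therefore does not imply that the data lack conclusive evidence of heterogeneity, even if the best possible learner was used. For noisy outcomes with $K$ values the cost of a proxy is at most of order $N^2\log K$, and this is sharp for $K\ge N^3$.

These are worst-case results. Our tests are agnostic in their validity, but their power is tailored to the examples, and we do not propose them for routine use. The learner in Theorem 5.1 comes from a minimax theorem and need not be computationally efficient. We have not determined the exact exponent for fixed $K$, which for $K=3$ lies between $3/2$ and $2$. Our lower bounds do not cover binary outcomes.

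## Appendix A. Proofs for Section 3

### Proof of Lemma 3.1

Condition on $(Z_1,Z_2)$, and assume $\pi(Z_1)\pi(Z_2)>0$. The bit $x_1\cdot w_2$ is now a function of the first draw, and $\tilde x_2\cdot w_1$ is a function of the second. The two draws remain independent.

Take independent bits $A_0,A_1,B_0,B_1$, where $A_i$ has the law of $x_1\cdot w_2$ given $v_1=i$, and $B_j$ has the law of $\tilde x_2\cdot w_1$ given $v_2=j$. The four equations $A_i+B_j=ij$ cannot all hold, since their sum in $\mathbb F_2$ reads $0=1$. Hence $\sum_{i,j}\mathrm P(A_i+B_j\neq ij)\ge1$. The probability of a conflict is
$$
\sum_{i,j}\mathrm P(v_1=i)\,\mathrm P(v_2=j)\,\mathrm P(A_i+B_j\ne ij)\ \ge\ \pi(Z_1)\pi(Z_2).\qquad\blacksquare
$$

### Bounds on the Fit of Any Learner

**Lemma A.1.** *Let the laws $P_\omega$ share a finitely supported covariate law $p$, and let $s_\omega$ be the CATE under $P_\omega$. Let the learner's output be measurable with respect to a $\sigma$-field $\mathcal F$. For $z,z'$ in the support of $p$, put*
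$$
\Gamma(z,z'):=\overline{\mathrm E}[s_\omega(z)s_\omega(z')\mid\mathcal F],\qquad \Delta:=\max_z\sum_{z'}p(z')|\Gamma(z,z')| .
$$
*Then $\overline{\mathrm E}\Lambda\le\overline{\mathrm E}\Delta$ and $\overline{\mathrm E}\bar\Lambda\le J\,\overline{\mathrm E}\Delta$.*

*Proof.* Let $g$ be $\mathcal F$-measurable with norm at most one in $L^2(p)$. Since $\Gamma$ is symmetric and $|g(z)g(z')|\le(g(z)^2+g(z')^2)/2$,
$$
\overline{\mathrm E}[\langle s_\omega,g\rangle^2\mid\mathcal F]=\sum_{z,z'}p(z)p(z')g(z)g(z')\Gamma(z,z')\le\Delta .
$$
For $\Lambda$, take $g$ to be the standardized proxy, or zero if the proxy is constant. For $\bar\Lambda$, sum over $g=1_{G_j}/\sqrt{p(G_j)}$ with $p(G_j)>0$. $\blacksquare$

**Lemma A.2.** *In the Bell family, Lemma A.1 applies with*
$$
\overline{\mathrm E}\Delta\le4\mu^2\,2^{1-d}(1+1/M)^L .
$$

*Proof.* Let $\mathcal F$ be generated by the seed, the auxiliary sample, and the values $f(Z_i)$ and $\ell(Z_i)$ for $i\le L$. The law of $W_i$ given $Z_i$ depends on $\omega$ only through these values. Given $\mathcal F$, the index $\omega$ is therefore uniform over the indices that agree with them.

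Let $\Sigma_a$ be the span of the first unit vector and the vectors $w_i$ observed in cell $a$. For $u\in\Sigma_a^\perp$, consider the map
$$
(t_a,R_a)\mapsto(t_a+u,\ R_a+t_au^\top),
$$
with all other cells unchanged. It preserves the first coordinate of $t_a$ and is a bijection of the index set. For $w\in\Sigma_a$ it preserves $t_a\cdot w$ and $x=R_aw$. It also preserves $\tilde x$, because
$$
(R_a^\top+ut_a^\top)w+(t_a\cdot w)(t_a+u)=R_a^\top w+(t_a\cdot w)t_a .
$$
So it preserves the conditional law of $\omega$ given $\mathcal F$.

Fix $z=(a,w)$ and $z'=(a',w')$, and apply the map in cell $a'$. It multiplies $f(z)f(z')$ by $(-1)^{u\cdot w'}$ if $a'\ne a$, and by $(-1)^{u\cdot(w+w')}$ if $a'=a$. Since $(\Sigma_{a'}^\perp)^\perp=\Sigma_{a'}$, it follows that $\Gamma(z,z')=0$ unless $w'\in\Sigma_{a'}$ in the first case, or $w'\in w+\Sigma_{a'}$ in the second. As $|\Gamma|\le4\mu^2$,
$$
\Delta\le\frac{4\mu^2}{M2^d}\sum_{a'}|\Sigma_{a'}| .
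$$
Finally, $|\Sigma_a|\le2^{1+n_a}$, where the number $n_a$ of observations in cell $a$ is Binomial$(L,1/M)$. Thus $\overline{\mathrm E}\,2^{n_a}=(1+1/M)^L$, which gives the bound. $\blacksquare$

### Proof of Theorem 3.1

Let $\mathcal P_d$ be the Bell family with $M=1$ and $\mu=.9999$. Since $t_1\ne0$, the sign $f(Z)$ is uniform, which gives (ii). Lemmas A.1 and A.2 give (iii).

For (i), compute $V_1,\dots,V_{100}$ and replace each zero by an independent fair sign. This leaves $\mathrm E[V\mid Z]$ unchanged. Reject if the number of positive signs lies in $[40,60]$ and none of the pairs $(1,2),\dots,(99,100)$ conflicts. The inner products in (3.3) are defined on all of $\mathcal Z_\infty$, so the test does not depend on $d$.

*Level.* Under a homogeneous law, the signs are i.i.d. with mean $\theta$, and $\pi(Z)=(1-|\theta|)/2$. If $|\theta|\le1/2$, Lemma 3.1 shows that each of the 50 independent pairs conflicts with probability at least $1/16$. The test then rejects with probability at most $(15/16)^{50}<.04$. If $|\theta|>1/2$, the expected number of positive signs is more than $15$ away from $[40,60]$. Hoeffding's inequality then bounds the rejection probability by $e^{-4.5}<.02$.

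*Power.* Under a law in $\mathcal P_d$, no sign is replaced with probability at least $1-100(1-\mu)=.99$. On that event there is no conflict, and $V_i=f(Z_i)$ for all $i$. The number of $i$ with $f(Z_i)=1$ is Binomial$(100,1/2)$, and it lies in $[40,60]$ with probability $.9647\ldots$. So the power exceeds $.95$. $\blacksquare$

## Appendix B. Proofs for Section 4

**Lemma B.1 (Birthday Bound).** *Suppose that i.i.d. observations fall into $M$ cells with probabilities $p_a$. Suppose that an ordered pair of independent observations from cell $a$ conflicts with probability $g_a$. Put $\rho:=\sum_ap_a\sqrt{g_a}$. Then $N$ observations contain no conflicting pair with probability at most*
$$
2\exp\Big(-\frac{N^2\rho^2}{24M+12N}\Big).
$$

*Proof.* Let $N'$ be an independent Poisson variable with mean $N/2$. Since $\mathrm P(N'\le N)\ge1/2$, the probability in question is at most twice the corresponding probability for $N'$ observations.

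In the Poisson sample the cells are independent, with mean counts $\lambda_a=Np_a/2$. Split each cell with $\lambda_a>0$ into $\lceil\lambda_a\rceil$ independent Poisson batches of mean $b_a=\lambda_a/\lceil\lambda_a\rceil\le1$. A batch has at least two points with probability at least $b_a^2/(2e)\ge b_a^2/6$, and its first two points then conflict with probability $g_a$. Hence the probability of no conflict is at most
$$
\exp\Big(-\frac16\sum_a\frac{g_a\lambda_a^2}{1+\lambda_a}\Big).
$$
By the Cauchy–Schwarz inequality, the sum is at least $(N\rho/2)^2/(M+N/2)$. $\blacksquare$

### Proof of Theorem 4.1

*Step 1: the families.* For (i), take the Bell family with $\mu=1/2$ and the largest $d$ such that $2\cdot4^d+1\le K$. It has at most $K$ outcome values and $s_0=f$. The conditional variance in each arm is $r/2-1/4\ge1/8$. Maximality of $d$ gives $K\le8\cdot4^d$, so $2^{1-d}\le6K^{-1/2}$. Lemmas A.1 and A.2 give the bounds on the fit.

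For (ii), take the product family. It has $2^{k-2}$ labels, hence $2^{k-1}+1$ outcome values, and $s_0=f/2$. One arm has conditional variance at least $1/8$, so (4.1) holds with $\sigma^2=1/16$.

To bound the fit in (ii), let $\mathcal F$ contain the seed, the sample, and $t_j(a)$ for each $j$ and each value $a$ observed in coordinate $j$. The remaining signs are independent and fair given $\mathcal F$. So $\Gamma(z,z')=0$ unless, for every $j$, the value $a_j'$ either equals $a_j$ or was observed in coordinate $j$. Thus $\Delta\le\frac14((L+1)/M)^k$, and Lemma A.1 applies.

In both families $f(Z)$ is a uniform sign, which gives the stated variances. It remains to prove detectability.

*Step 2: conflicts.* In (i), use the conflicts (3.3).

In (ii), assign signs $T_1,\dots,T_k$ to each observation with $V\ne0$. Set $T_1=\varepsilon$, read $T_3,\dots,T_k$ from the label, and define $T_2$ by $V=z_0T_1\cdots T_k$. Two such observations have a *conflict of type $j$* if they share the value $a_j$ but differ in $T_j$. In the product family $T_j=t_j(a_j)$ whenever $V\neq0$, so there are no conflicts.

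Let $\rho_j$ be the quantity in Lemma B.1 for conflicts of type $j$, with cells given by $a_j$. In (i) there is a single type. We claim that, under every law,
$$
\sum_{j=1}^k\rho_j\ge\mathrm E\,\pi(Z).\tag{B.1}
$$
In (i), Lemma 3.1 gives $g_a\ge\mathrm E[\pi(Z)\mid a]^2$, and the claim follows.

In (ii), let $t_j^*(a)$ be a sign $t$ that maximizes $\mathrm P(V\ne0,T_j=t\mid a_j=a)$. The conflict probability in cell $a$ is twice the product of these two probabilities, so it is at least the square of the smaller one. Hence
$$
\rho_j\ge\mathrm P\big(V\ne0,\ T_j\neq t_j^*(a_j)\big).
$$
Put $f^*(Z)=z_0\prod_jt_j^*(a_j)$. If $V=-f^*(Z)$, then $T_j\ne t_j^*(a_j)$ for some $j$. Therefore $\sum_j\rho_j\ge\mathrm P(V=-f^*(Z))\ge\mathrm E\pi(Z)$.

*Step 3: the test.* Reject if the sample contains no conflict and
$$
\frac1N\sum_i|V_i|\ge.2,\qquad\Big|\frac1N\sum_iV_i\Big|\le.05 .
$$
Under either family, $\mathrm E|V|\ge1/4$ and $\mathrm EV=0$. By Chebyshev's inequality the power is at least $1-800/N>.95$.

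Now take a homogeneous law. If $\mathrm E|V|<.175$ or $|\theta|>.075$, Chebyshev's inequality bounds the rejection probability by $1600/N<.05$. Otherwise (3.2) gives $\mathrm E\pi(Z)\ge1/20$, and by (B.1) some $\rho_j$ is at least $1/(20k)$. Both $M$ and $N$ are at most $N^2/(10^5k^2)$. Lemma B.1 then bounds the rejection probability by
$$
2\exp\big(-10^5/(400\cdot36)\big)<.05.\qquad\blacksquare
$$

## Appendix C. Proofs for Section 5

### Proof of Theorem 5.1

Let $\varphi$ be a test that detects $\mathcal P$. Note that $\sigma\le1$, and set
$$
\nu_0:=\frac{\sigma^4}{20000N},\qquad \nu_1:=\frac{\nu_0}{200},\qquad m:=\Big\lceil\frac{3\cdot10^5}{\nu_1}\Big\rceil,\qquad L:=\lceil20000\,m^2\log K\rceil .
$$
Then $2m\ge N$ and $L\le C\sigma^{-8}N^2\log K$. For a proxy $S$ and a law $P$, write
$$
\nu:=\operatorname{Var}_PS(Z),\qquad \chi:=\operatorname{Cov}_P\big(S(Z),\,s_0(Z)-S(Z)\big).
$$
Call $S$ *successful* if $\nu\ge\nu_1$ and $\chi\ge-\nu/2$. Success implies $\beta_2\ge1/2$ and $\Lambda\ge\nu_1/4$, so it is enough to obtain success with probability $3/4$.

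*Step 1: reduction to a prior.* We use the following case of the minimax theorem of Fan (1953). Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space and $\mathcal B$ a convex set. Let $F:\mathcal A\times\mathcal B\to\mathbb R$ be affine in each argument and upper semicontinuous in the first. Then $\max_{\mathcal A}\inf_{\mathcal B}F=\inf_{\mathcal B}\max_{\mathcal A}F$.

The sample space is finite, so the deterministic rules mapping $L$ observations to $S\in[-2,2]^{\mathcal Z}$ form a compact cube. Success is a closed condition on $S$, so its probability under a given $P$ is upper semicontinuous on the cube. Let $\mathcal A$ be the probability measures on the cube with the weak topology, $\mathcal B$ the finitely supported priors on $\mathcal P$, and $F$ the probability of success. It then suffices to find, for each such prior, a rule that succeeds with probability at least $3/4$.

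Fix a prior. Let $Q$ be the joint law of $P$ drawn from the prior and $W_1,W_2,\dots$ drawn i.i.d. from $P$. Write $X_i=(D_i,Z_i)$.

*Step 2: choice of the training size.* Let $h_t$ be the conditional entropy of $Y_{t+1}$ given $(X_{t+1},W_1,\dots,W_t)$ under $Q$. By exchangeability, $\log K\ge h_0\ge h_1\ge\dots\ge0$. Put $I:=\lceil10^4m\log K\rceil$. Among $t\in\{0,2m,\dots,2m(I-1)\}$ there is one with
$$
h_t-h_{t+2m}\le\frac{\log K}{I}\le\frac1{10^4m}.
$$
Fix this $t$, which is at most $L$. Define
$$
q(y\mid x):=Q(Y_{t+1}=y\mid X_{t+1}=x,W_1,\dots,W_t),\qquad S(z):=\sum_yy\,\{q(y\mid1,z)-q(y\mid0,z)\}.
$$
Set $S(z)=0$ where $q$ is undefined. Almost surely such $z$ have probability zero under $P$, because $P$ has positive posterior mass.

Call $W_{t+1},\dots,W_{t+2m}$ the *block*. Let $Q'$ give $P$, $W_1,\dots,W_t$ and the block's $X_i$ the same joint law as $Q$, and then draw the block's outcomes independently from $q(\cdot\mid X_i)$.

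Consider the Kullback–Leibler divergence of the law of $(W_1,\dots,W_{t+2m})$ under $Q$ from its law under $Q'$. It equals $2mh_t$ minus the conditional entropy of the block's outcomes given its $X_i$ and $W_1,\dots,W_t$. By the chain rule, and since conditioning reduces entropy, that conditional entropy is at least $2mh_{t+2m-1}\ge2mh_{t+2m}$. So the divergence is at most $1/5000$. Pinsker's inequality gives
$$
|Q(E)-Q'(E)|\le.01\tag{C.1}
$$
for every event $E$ determined by $W_1,\dots,W_{t+2m}$ and independent randomization. The quantities $\nu$ and $\chi$ depend on $P$, so we will apply (C.1) only to their sample versions.

*Step 3: under $Q'$, the test rarely rejects when $\nu\le\nu_0$.* Condition on $P$ and $W_1,\dots,W_t$. Under $Q'$ the block is i.i.d. from a law $P'$ with the covariate law of $P$ and outcome law $q$. Its CATE is $S$. We construct a nearby homogeneous law.

Let $\bar y_d(z)$ and $\kappa_d(z)$ be the mean and variance of $q(\cdot\mid d,z)$, and put $\kappa=\kappa_0+\kappa_1$. The law $q(\cdot\mid d,z)$ is a mixture of conditional laws from $\mathcal P$, with weights that do not depend on $d$. The variance of a mixture is at least the average variance, so (4.1) gives $\kappa(z)\ge2\sigma^2$.

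Let $\tau:=\mathrm E_PS(Z)$ and $\delta(z):=\tau-S(z)$. If $|\delta(z)|\le\sigma^2$, define
$$
\tilde q(y\mid d,z):=q(y\mid d,z)\Big\{1+(2d-1)\,\delta(z)\,\frac{y-\bar y_d(z)}{\kappa(z)}\Big\}.
$$
This is a probability mass function, since $|y-\bar y_d|\le2$. Its CATE at $z$ is $S(z)+\delta(z)=\tau$. Its squared Hellinger distance from $q$ satisfies
$$
\sum_y\big(\sqrt{\tilde q}-\sqrt q\big)^2\le\frac{\delta^2\kappa_d}{\kappa^2}\le\frac{2\delta^2}{\sigma^4}.
$$
If $|\delta(z)|>\sigma^2$, let $\tilde q(\cdot\mid d,z):=\mathrm E_Pq(\cdot\mid d,Z)$. The CATE at $z$ is again $\tau$, and the squared Hellinger distance is at most $2\le2\delta^2/\sigma^4$.

The resulting law is homogeneous and lies within squared Hellinger distance $2\nu/\sigma^4$ of $P'$. The total variation distance between their $N$-fold products is therefore at most $(2N\nu/\sigma^4)^{1/2}$, which is at most $.01$ when $\nu\le\nu_0$. Applying $\varphi$ to the first $N$ observations of the block, we obtain
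$$
Q'(\varphi\text{ rejects},\ \nu\le\nu_0)\le.06.\tag{C.2}
$$

*Step 4: sample versions of $\nu$ and $\chi$.* Put $e_i:=2\varepsilon_iY_i-S(Z_i)$. Divide the block into $m$ pairs. Let $\Delta S_j$ and $\Delta e_j$ be the differences of $S(Z_i)$ and of $e_i$ within pair $j$, and set
$$
\hat\nu:=\frac1{2m}\sum_j(\Delta S_j)^2,\qquad\hat\chi:=\frac1{2m}\sum_j\Delta S_j\,\Delta e_j .
$$
We have $|\Delta S_j|\le4$ and $|\Delta e_j|\le8$. Under $Q$, conditional on $P$ and $W_1,\dots,W_t$,
$$
\mathrm E\hat\nu=\nu,\qquad\operatorname{Var}\hat\nu\le\frac{8\nu}m,\qquad \mathrm E\hat\chi=\chi,\qquad\operatorname{Var}\hat\chi\le\frac{32\nu}m.\tag{C.3}
$$
The statements about $\hat\nu$ also hold under $Q'$. Under $Q'$, conditional in addition on the block's covariates $Z_i$, the $e_i$ are independent with mean zero. With this conditioning,
$$
\mathrm E\hat\chi=0,\qquad\operatorname{Var}\hat\chi\le\frac{32\hat\nu}m.\tag{C.4}
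$$

*Step 5: the proxy varies.* Let $E_1:=\{\varphi\text{ rejects},\ \hat\nu\le\nu_0/2\}$. On $\{\nu\le\nu_0\}$ use (C.2), and on $\{\nu>\nu_0\}$ use Chebyshev's inequality for $\hat\nu$. This gives
$$
Q'(E_1)\le.06+\frac{32}{m\nu_0}\le.07 .
$$
By (C.1), $Q(E_1)\le.08$. Since $\varphi$ rejects with $Q$-probability at least $.95$, we get $Q(\hat\nu\le\nu_0/2)\le.13$. Because $\nu_0/2=100\nu_1$, Markov's inequality gives $Q(\nu<\nu_1,\ \hat\nu>\nu_0/2)\le.01$. Hence
$$
Q(\nu<\nu_1)\le.14 .
$$

*Step 6: the proxy tracks the CATE.* Let $E_2:=\{\hat\nu\ge\nu_1/2,\ \hat\chi\le-\hat\nu/6\}$. By (C.4) and Chebyshev's inequality, $Q'(E_2)\le2304/(m\nu_1)$.

Suppose that $\nu\ge\nu_1$ and $\chi<-\nu/2$. By (C.3), with conditional $Q$-probability at least $1-544/(m\nu_1)$ we have both $|\hat\nu-\nu|\le\nu/2$ and $|\hat\chi-\chi|\le\nu/4$. These imply $\hat\nu\ge\nu_1/2$ and $\hat\chi\le-\nu/4\le-\hat\nu/6$, so $E_2$ occurs. Using (C.1),
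$$
Q(\nu\ge\nu_1,\ \chi<-\nu/2)\le.01+\frac{2304+544}{m\nu_1}\le.02 .
$$
By Steps 5 and 6, the proxy $S$ is successful with probability at least $.84$. Step 1 completes the proof. $\blacksquare$

### Proof of Corollary 5.1

The upper bounds follow from Theorem 5.1.

For the lower bounds, a learner with $\mathrm P(\Lambda\ge\lambda/N)\ge3/4$ throughout a family must have $\overline{\mathrm E}\Lambda\ge3\lambda/(4N)$.

If $K\ge N^3$ and $L\le(M/12)\log K$, Theorem 4.1(i) gives
$$
\overline{\mathrm E}\Lambda\le6K^{-5/12}\le6N^{-5/4},
$$
which is below $3\lambda/(4N)$ for large $N$. Thus $L^*(N,K)>(M/12)\log K$.

If $K\ge2^{k-1}+1$, Theorem 4.1(ii) gives $L^*(N,K)+1\ge M(3\lambda/N)^{1/k}$.

In both cases $M\asymp N^2$, which yields the stated orders. $\blacksquare$
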